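\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-1}
\usepackage{bm}
\newcommand{\refeq}[1]{Eq.~\eqref{#1}}
\newcommand{\PP}{\mathbb{P}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\begin{document}

\title{Guaranteed work extraction and reliability \\ for non-equilibrium Maxwell's demons}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine how much work a Maxwell's demon can deliver in time $t$ if it may fall short with probability at most $\epsilon$. The demon measures, in white noise, the voltage of a linear capacitor driven by a thermal resistor. The capacitor may be coupled to any smooth, confining, lossless and volume-preserving network, linear or not. The feedback, subject to a growth condition, may be nonlinear and have unlimited memory. The answer is $kT_*(\sqrt{\dot I_*t}+\Phi^{-1}(\epsilon)/\sqrt2)^2+O(\ln t)$, where $\Phi$ is the normal distribution function, and $T_*$ and $\dot I_*$ are the steady-state temperature and transfer entropy rate of the maximum work demon of Sandberg, Delvenne, Newton, and Mitter. The formula is uniform over an explicit range, from exponentially small failure probabilities to exponentially small success probabilities, and a cold resistor tuned to the target attains it. As the demanded power tends to zero, the best failure exponent tends to $\dot I_*$. For the capacitor alone, we also find the exact finite-time optimum of every exponential average of the work with parameter below $1/kT$.
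\end{abstract}

\maketitle

A controller that watches a fluctuating system can draw work from a single heat bath. On average it gains at most $kTI_c$, where $T$ is the bath temperature and $I_c$ is the transfer entropy from the system to the measurement \cite{sagawa}. Sandberg, Delvenne, Newton, and Mitter \cite{sandberg} found how much can actually be gained in finite time. For a capacitor with time constant $\tau$, observed with signal-to-noise ratio $\sigma$, the largest mean work is
\begin{equation}
W_{\max}(t)=k\int_0^t T_{\min}\dot I_c\,ds,
\label{eq:source}
\end{equation}
where $T_{\min}$ is the lowest temperature that feedback can produce. The two factors relax to
\begin{equation}
T_*=\frac{2T}{\gamma+1},\quad \dot I_*=\frac{\gamma-1}{2\tau},\quad \gamma=\sqrt{1+\sigma}.
\label{eq:star}
\end{equation}
The maximum power $w_*=kT_*\dot I_*$ is then drawn by a Kalman-Bucy demon that is equivalent to a cold resistor $Z_{\min}$.

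The work in a single run is random, and a load that needs a given amount of energy is not served by a good average. We therefore ask how much work a demon can \emph{guarantee}:
\begin{equation}
W_\epsilon(t)\equiv\sup\{y:\ \PP(W<y)\le\epsilon\text{ for some demon}\}.
\label{eq:def}
\end{equation}
One expects a clever demon to do well here. It could estimate its earnings, become cautious when ahead, and gamble when behind. In a nonlinear circuit it could also reshape its own uncertainty about the state.

Our first contribution is to show that none of this gains more than $O(\ln t)$ over a constant resistor. For the networks and demons defined below,
\begin{equation}
W_\epsilon(t)=kT_*\Bigl(\sqrt{\dot I_*t}+\frac{\Phi^{-1}(\epsilon)}{\sqrt2}\Bigr)^2+O(\ln t).
\label{eq:main}
\end{equation}
This holds for fixed $\epsilon$, and also for exponentially small $\epsilon$ or $1-\epsilon$ in the range given in Theorem~\ref{thm:main}. The capacitor must be linear, but the lossless network behind it affects only the error term. In particular, the least probability of missing a power $0<w<w_*$ decays at the rate
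\begin{equation}
E(w)=\Bigl(\sqrt{\dot I_*}-\sqrt{w/kT_*}\Bigr)^2 .
\label{eq:E}
\end{equation}

Our second contribution concerns the exponential averages $W^{(\alpha)}\equiv\alpha^{-1}\ln\langle e^{\alpha W}\rangle$, with $W^{(0)}\equiv\langle W\rangle$. For the capacitor alone and $\alpha<1/kT$, \refeq{eq:source} is the case $\alpha=0$ of the exact relation
\begin{equation}
\max_{\text{demons}}W^{(\alpha)}=\int_0^t\frac{kT_{\min}}{1-\alpha kT_{\min}}\,\dot I_c\,ds .
\label{eq:exp}
\end{equation}
For a general network, the same relation holds with $T_*$ and $\dot I_*$, up to a term bounded in $t$.

The closest earlier work is of three kinds. First, large deviations are known for \emph{given} controllers: for linear feedback on this circuit \cite{rosinberg16}, for a two-state engine \cite{maitland}, and for a free or harmonically bound particle between two baths \cite{visco,fogedby}, which is our resistive demon. Second, optimality results for noisy feedback concern averages \cite{sandberg,horowitz14,kumasaki,panizon}. Among these, Dechant \emph{et al.} \cite{dechant} allow any potential and show that a linear effective force cools best at a given entropy pumping rate. Third, work at a prescribed failure probability is a basic notion of single-shot thermodynamics \cite{aberg,chubb}. Arcos \emph{et al.} \cite{arcos} recently optimized both exponential averages and reliability exponents, for a fixed protocol repeated over independent rounds of a Szilard-type engine without measurement. Here we optimize the failure probability itself over adaptive demons, for a partially observed nonlinear system in continuous time. We know of no earlier solution, even for the capacitor alone.

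The paper is organized as follows. Sections~\ref{sec:sys} and \ref{sec:demon} define the system and the demons. Section~\ref{sec:fluct} gives a fluctuation relation obeyed by all demons. From it we derive \refeq{eq:main} in Section~\ref{sec:main}, and treat exponential averages and exponents in Section~\ref{sec:exp}. Section~\ref{sec:disc} discusses the results. The longer proofs are in Appendices~\ref{app:rev}--\ref{app:bare}.

\section{System model}
\label{sec:sys}
A capacitor $C$ with voltage $v$ is connected to a resistor $R$ of temperature $T$. The measurement $v_\text{meas}$ is $v$ plus white noise of intensity $V_\text{meas}$. As in \cite{sandberg}, $\tau=RC$ and $\sigma=2kTR/V_\text{meas}\in(0,\infty)$. We state the main results in physical units and set $kT=R=C=1$ elsewhere.

The capacitor belongs to a lossless network with state $x=(v,\phi)\in\mathbb R\times\mathbb R^n$, energy $H$, and free motion $\dot x=b(x)$. Throughout we assume
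\begin{equation}
\begin{gathered}
H=\tfrac12v^2+U(\phi),\quad \nabla\cdot b=0,\quad b\cdot\nabla H=0,\\
\Omega(a)\equiv\int e^{-aH}dx<\infty\quad\text{for all }a>0,
\end{gathered}
\label{eq:network}
\end{equation}
where $b$ is $C^1$, and $U\ge0$ is $C^2$ and tends to infinity with $|\phi|$. The \emph{bare capacitor} has $n=0$ and $b=0$. A nonlinear inductor has $b=(-U'(\phi),v)$. The same equations describe a particle in an anharmonic trap, or the end of a pinned anharmonic chain, whose velocity is measured. The initial state has the equilibrium density $e^{-H}/\Omega(1)$.

Let $\xi$ be the charge delivered by the bath, and let $Y=\sqrt\sigma\int v_\text{meas}\,ds$ be the measurement record. Then
\begin{equation}
\begin{aligned}
d\xi&=-m_1v\,ds+\sqrt2\,dB,\\
dY&=m_2v\,ds+\sqrt2\,dB',
\end{aligned}
\label{eq:noise}
\end{equation}
with independent standard Brownian motions $B,B'$ and $\bm m=\bm m_*\equiv(1,\sqrt\sigma)$. Other values of $\bm m$ will serve as comparison models, with laws $\PP^{\bm m}$.

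We put $\beta=(\gamma+1)/2$ and $h_0=\sqrt{w_*}$. Then $T_*=T/\beta$, $\dot I_*=\beta h_0^2=\beta-1$, and
\begin{equation}
\beta(1+h_0^2)=\gamma,\quad\beta(1-h_0^2)=1,\quad2\beta h_0=\sqrt\sigma .
\label{eq:ids}
\end{equation}
In a nonlinear network the transfer entropy may depend on the demon. The symbols $T_*$ and $\dot I_*$ always denote the constants in \refeq{eq:star}.

\section{Demon model and resistive feedback}
\label{sec:demon}
Let $\bm e$ be the unit vector along $v$. On $0\le s\le t$ the controlled system obeys the It\^o equation
\begin{equation}
dx=[b(x)+f_s(x)]\,ds+\bm e\,(d\xi-g_s\,dY).
\label{eq:loop}
\end{equation}
A \emph{demon} is a pair $(f,g)$ of non-anticipative functionals of $Y$. The scalar $g_s$ feeds the measurement back directly. The vector field $f_s$ is $C^1$ and divergence-free, with $f$ and $\nabla f$ locally bounded in $(s,x)$ for each record. To exclude explosions we require
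\begin{equation}
|g_s|\le M,\quad|f_s\cdot\nabla H|\le M\Bigl(1+H+\sup_{s'\le s}Y_{s'}^2\Bigr).
\label{eq:growth}
\end{equation}
The constant $M$ may depend on the demon and on $t$, and it enters none of our results.

An injected current $i_s$ corresponds to $f_s=i_s\bm e$, which includes the Kalman-Bucy demons of \cite{sandberg}. Other fields describe further actuators, such as a modulation of $U$.

Write $H_s=H(x_s)$ and $\Delta H=H_t-H_0$, and define
\begin{equation}
\bm J_s=(J_{1,s},J_{2,s})\equiv\int_0^sv\,(-d\xi,dY),\quad A_s\equiv\int_0^sv^2ds' .
\end{equation}
The absorbed heat is the Stratonovich integral $Q=\int_0^t v\circ d\xi=t-J_{1,t}$. The extracted work is
\begin{equation}
W=\int_0^t\bigl[gv\,dY-(g^2+f\cdot\nabla H)\,ds\bigr]=Q-\Delta H,
\label{eq:first}
\end{equation}
where the last equality is It\^o's formula for $H$.

The \emph{resistor $h$} is the demon $f=0$, $g=h>0$. It draws the current $v_\text{meas}/Z$, where
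\begin{equation}
Z=Z_{\min}h_0/h,\qquad Z_{\min}=R/(\gamma-1).
\end{equation}
It is realized by a resistance $Z$ of temperature $V_\text{meas}/2kZ$ \cite{sandberg}, and its work is $hJ_{2,t}-h^2t$. Under $\PP^{\bm m}$ its closed loop is a Langevin equation with friction $m_1+hm_2$. If the friction is positive, the Gibbs law of temperature $(1+h^2)/(m_1+hm_2)$ is stationary.

\section{A fluctuation relation for all demons}
\label{sec:fluct}
Girsanov's theorem gives (see Appendix~\ref{app:rev})
\begin{equation}
\frac{d\PP^{\bm m}}{d\PP^{\bm0}}\Big|_s=\exp\bigl(\tfrac12\bm m\cdot\bm J_s-\tfrac14|\bm m|^2A_s\bigr).
\label{eq:girs}
\end{equation}
Between two models on the circle $|\bm m|=\gamma$, the likelihood ratio thus depends on $\bm J$ alone. For $h>0$ we set
\begin{equation}
\beta_h=\frac{\gamma}{1+h^2},\qquad\bm m_h=2\beta_h(1,h)-(\gamma,0).
\end{equation}
These models lie on the circle, and $\bm m_{h_0}=\bm m_*$ by \refeq{eq:ids}. We denote their laws by $\PP_h$ and their averages by $\langle\cdot\rangle_h$, or by $\langle\cdot\rangle_{h,x}$ if $x_0=x$. For fixed $t$ and $h$, we introduce the coordinates
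\begin{equation}
\begin{aligned}
X_s&=(1-h^2)t-J_{1,s},\\
G_s&=(1+h^2)t-J_{1,s}-hJ_{2,s}.
\end{aligned}
\end{equation}
By \refeq{eq:first},
\begin{equation}
\begin{aligned}
W-h^2t&=X_t-\Delta H&&\text{for every demon},\\
G_t&=\Delta H&&\text{for the resistor }h.
\end{aligned}
\label{eq:XG}
\end{equation}
Comparing the coefficients of $J_1$, $J_2$, and $t$ in \refeq{eq:girs}, we find
\begin{equation}
\frac{d\PP}{d\PP_h}\Big|_s=\exp(-tE_h-\alpha X_s+\lambda G_s),
\label{eq:tilt}
\end{equation}
where
\begin{equation}
\begin{gathered}
E_h=\beta(h-h_0)^2,\qquad\alpha=\beta(1-h_0/h),\\
\lambda=\beta_h-\beta+\alpha=\alpha\,\frac{1-hh_0}{1+h^2}.
\end{gathered}
\label{eq:param}
\end{equation}
Note that $E_h=E(h^2)$, and that $0<h<1/h_0$ corresponds to $-\infty<\alpha<1$.

The following inequality limits how large any demon can make $G_t$.

\begin{prop}\label{prop:fluct}
For every demon, $h>0$, and measurable $F\ge0$,
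\begin{equation}
\int\bigl\langle e^{\beta_hG_t}F(x_t)\bigr\rangle_{h,x}\,dx\le\int F\,dx .
\label{eq:fluct}
\end{equation}
\end{prop}

The proof, in Appendix~\ref{app:rev}, runs the system backward under a frozen record, as in \cite{sagawa,horowitz10}. It also changes the friction, a device used for the heat in \cite{rosinberg15}. The particular choice made here is a backward friction $\gamma$ together with a record of pure noise, which cancels $A_t$.

To interpret the result, take $h=h_0$ and $F=e^{-\beta H}$. If the system starts in the Gibbs state at $T_*$, then
\begin{equation}
\bigl\langle e^{(W-W_\text{res})/kT_*}\bigr\rangle\le1 .
\end{equation}
Here $W_\text{res}=h_0J_{2,t}-h_0^2t$ is the work formula of the resistor $Z_{\min}$, evaluated along the trajectory that the demon produces. The temperature in this relation is $T_*$ rather than $T$.

\section{Guaranteed work theorem}
\label{sec:main}

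\begin{thm}\label{thm:main}
Assume \refeq{eq:network}, and let
$r=\Phi^{-1}(\epsilon)/\sqrt{2\dot I_*t}$.
Then \refeq{eq:main} holds as $t\to\infty$, uniformly for $r$ in any compact subset of $\bigl(-1,1/(\tau\dot I_*)\bigr)$. A constant resistor $Z=Z_{\min}/(1+r)+O(1/t)$ attains it within the same error. The implied constants depend on the system and on the compact set.
\end{thm}

The idea is that $\bm J$, with $A$ as its clock, is a planar Brownian motion with drift $\bm m_*$, whatever the demon does. The demon can only influence how far the clock has run at time $t$. It would like to stop the clock early, since the heat $t-J_1$ drifts downward. Proposition~\ref{prop:fluct} prevents it from stopping much before the line $G=0$, unless energy is left in the network. The resistor $h$ stops close to this line.

To make this precise, we continue $\xi$, $Y$, $\bm J$, and $A$ past time $t$ with $v$ replaced by $1$. Equations~\eqref{eq:girs} and \eqref{eq:tilt} remain valid. Let
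\begin{equation}
S=\inf\{s:G_s=0\},\qquad\Xi=X_S .
\end{equation}
Per unit of $A$, the drift of $G$ is $-(1+h\sqrt\sigma)$ under $\PP$ and $-\gamma$ under $\PP_h$. Hence $S$ is finite under both laws, and on events determined by time $S$,
\begin{equation}
d\PP=e^{-tE_h-\alpha\Xi}\,d\PP_h .
\label{eq:stopped}
\end{equation}
The next two results are proved in Appendices~\ref{app:comp} and \ref{app:hit}. In both, $h$ ranges over a compact subset of $(0,1/h_0)$.

\begin{prop}\label{prop:comp}
There are $a,K>0$ such that, for all $t>0$ and $L\ge0$, every demon satisfies
\begin{equation}
\PP(W>h^2t+L,\ \Xi\le0)\le Ke^{-tE_h-aL},
\label{eq:compA}
\end{equation}
and the resistor $h$ satisfies
\begin{equation}
\PP(W<h^2t-L,\ \Xi>0)\le Ke^{-tE_h-aL}.
\label{eq:compB}
\end{equation}
\end{prop}

\begin{prop}\label{prop:hit}
The law of $\Xi$ depends on neither the demon nor the network. With $z_h=\sqrt{2\beta t}\,(h-h_0)$, and uniformly in $h$,
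\begin{equation}
\PP(\Xi\le0)=\Phi\bigl(z_h+O(t^{-1/2})\bigr).
\end{equation}
\end{prop}

\noindent{\bf Proof of Theorem~\ref{thm:main}}
Take $L=a^{-1}\ln t$. The bounds in Proposition~\ref{prop:comp} become $Kt^{-1}e^{-z_h^2/2}$. Since $z_h=O(\sqrt t)$, the density $\Phi'$ is comparable to $e^{-z_h^2/2}$ within a distance $O(t^{-1/2})$ of $z_h$. These terms can therefore be absorbed in the shift in Proposition~\ref{prop:hit}. For some $K'$ and all large $t$ we obtain
\begin{align}
\PP(W\le h^2t+L)&\ge\Phi(z_h-K't^{-1/2}),\label{eq:conv}\\
\PP(W<h^2t-L)&\le\Phi(z_h+K't^{-1/2}),\label{eq:ach}
\end{align}
the first for every demon and the second for the resistor $h$.

Now let $h_\epsilon=h_0(1+r)$, so that $z_{h_\epsilon}=\Phi^{-1}(\epsilon)$. The assumption on $r$ keeps $h_\epsilon$ in a compact subset of $(0,1/h_0)$. Put $h_\pm=h_\epsilon\pm K'/t$ and recall that $2\beta>1$. By \refeq{eq:conv}, every demon has $\PP(W\le h_+^2t+L)>\epsilon$. By \refeq{eq:ach}, the resistor $h_-$ has $\PP(W<h_-^2t-L)\le\epsilon$. Thus
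\begin{equation}
h_-^2t-L\le W_\epsilon(t)\le h_+^2t+L .
\end{equation}
Finally, $h_\pm^2t=h_\epsilon^2t+O(1)$, and $h_\epsilon^2t$ is the leading term of \refeq{eq:main}. \hfill$\square$

\section{Exponential averages and reliability}
\label{sec:exp}

\subsection{General networks}

\begin{thm}\label{thm:exp}
Assume \refeq{eq:network}, and let $\alpha<1/kT$. There is a constant $c(\alpha)<\infty$ such that, for all $t>0$,
\begin{equation}
0\le\sup_{\text{demons}}W^{(\alpha)}-\frac{kT_*\dot I_*t}{1-\alpha kT_*}\le c(\alpha).
\end{equation}
The left inequality already holds for the resistor $Z=Z_{\min}(1-\alpha kT_*)$.
\end{thm}

\noindent{\bf Proof}
Let $\alpha\ne0$ and $h=h_0\beta/(\beta-\alpha)$, in agreement with \refeq{eq:param}. Equations~\eqref{eq:XG} and \eqref{eq:tilt} give
\begin{equation}
\langle e^{\alpha W}\rangle=e^{\mu t}N,\qquad N\equiv\bigl\langle e^{\lambda G_t-\alpha\Delta H}\bigr\rangle_h,
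\end{equation}
with $\mu=\alpha h^2-E_h=\alpha(\beta-1)/(\beta-\alpha)$. It remains to bound $\alpha^{-1}\ln N$.

The number $q=\lambda/\beta_h=\alpha(1-hh_0)/\gamma$ is less than one and has the sign of $\alpha$. We write
\begin{multline}
\Omega(1)N=\int\Bigl\langle\bigl[e^{\beta_hG_t-\alpha H_t/q}\bigr]^{q}\\
\times\bigl[e^{-(1-\alpha)H_0/(1-q)}\bigr]^{1-q}\Bigr\rangle_{h,x}dx .
\end{multline}
Apply H\"older's inequality if $q>0$, or its reverse if $q<0$, and then Proposition~\ref{prop:fluct}. In both cases
\begin{equation}
\frac{\ln N}{\alpha}\le c(\alpha)\equiv\frac1\alpha\ln\frac{\Omega(\frac\alpha q)^q\,\Omega(\frac{1-\alpha}{1-q})^{1-q}}{\Omega(1)} .
\end{equation}

For the resistor $h$ we have $G_t=\Delta H$, and the Gibbs law at $\beta_h$ is stationary under $\PP_h$. In terms of the stationary process,
\begin{equation}
N=\frac{\Omega(\beta_h)}{\Omega(1)}\bigl\langle e^{(\beta-1)H_0}e^{(\beta_h-\beta)H_t}\bigr\rangle_h^\text{st}.
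\end{equation}
Here $H_0$ and $H_t$ have the same law, and replacing $H_t$ by $H_0$ would give $N=1$. The first factor increases with the energy. The second increases if $\alpha<0$ and decreases if $\alpha>0$. The rearrangement inequality gives $N\le1$ and $N\ge1$, respectively, so that $\alpha^{-1}\ln N\ge0$.

For $\alpha=0$, the upper bound follows from Jensen's inequality, because $c(\alpha)$ has a finite limit as $\alpha\searrow0$. For the resistor $h_0$, averaging \refeq{eq:XG} with $\langle\bm J_t\rangle=\bm m_*\langle A_t\rangle$ gives $\langle W\rangle=h_0^2t-h_0\sqrt\sigma\langle\Delta H\rangle/\gamma$. Rearrangement of $\langle e^{(\beta-1)H_0}H_t\rangle^\text{st}$ shows that $\langle\Delta H\rangle\le0$. \hfill$\square$

The case $\alpha=0$ shows that the maximum power $kT_*\dot I_*$ of \cite{sandberg} is unchanged by nonlinear networks and by the extra actuators in \refeq{eq:loop}.

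\subsection{The bare capacitor in finite time}
For the bare capacitor, the functions in \refeq{eq:source} are given by \cite{sandberg}
\begin{equation}
\dot\theta=2(1-\theta)-\tfrac12\sigma\theta^2,\quad\theta(0)=1,\quad\dot I_c=\tfrac14\sigma\theta,
\label{eq:ricc}
\end{equation}
where $\theta=T_{\min}/T\in(0,1]$.

\begin{thm}\label{thm:bare}
For the bare capacitor, \refeq{eq:exp} holds for all $t>0$ and all nonzero $\alpha<1/kT$. The maximum is attained by the time-varying resistance
\begin{equation}
Z(s)=\frac{2RT}{\sigma T_{\min}(s)}\bigl(1-\alpha kT_{\min}(s)\bigr).
\label{eq:Zs}
\end{equation}
\end{thm}

This is a singular case of risk-sensitive linear control, and the proof in Appendix~\ref{app:bare} follows the method of \cite{whittle,bensoussan}. The form of the answer has a simple reading. Multiplied by $\alpha$, \refeq{eq:exp} becomes $\int[(1-\alpha kT_{\min})^{-1}-1]\,dI_c$. This is the cumulant generating function of a Poisson stream of energy packets, arriving at a rate of one per nat of transfer entropy, each exponentially distributed with mean $kT_{\min}$. It is an envelope over demons, and we do not claim that one demon has this law.

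\subsection{The reliability function}

\begin{thm}\label{thm:rel}
Assume \refeq{eq:network}, and let $w_c=(kT/\tau)^2/w_*$. For $0<w\le w_*$,
\begin{equation}
\lim_{t\to\infty}-\frac1t\ln\inf_{\text{demons}}\PP(W\le wt)=E(w).
\end{equation}
For $w\ge w_*$,
\begin{multline}
\lim_{t\to\infty}-\frac1t\ln\sup_{\text{demons}}\PP(W\ge wt)\\
=\begin{cases}E(w),&w\le w_c,\\ w/kT-1/\tau,&w\ge w_c.\end{cases}
\end{multline}
The limits are the same if only constant resistors are allowed.
\end{thm}

\noindent{\bf Proof}
For $w<w_c$, use Eqs.~\eqref{eq:conv} and \eqref{eq:ach} with $h=\sqrt w\mp t^{-1/2}$, respectively. For $w\ge w_c$, Chernoff's bound and Theorem~\ref{thm:exp}, with $\alpha\nearrow1$, show that the exponent is at least $w-1$.

For the matching bound, fix a resistor $h$ and a point $\bm j$ with $j_1+hj_2=1+h^2$. Under the model $\bm m=\gamma\bm j/|\bm j|$, the stationary temperature is $|\bm j|/\gamma$. In the stationary state, $\bm J_t-\bm mA_t$ has variance $O(t)$ and $G_t=\Delta H$ is bounded in probability. Hence $\bm J_t/t\to\bm j$ and $W/t\to1-j_1$ in probability. The same holds from the equilibrium state, by absolute continuity. By \refeq{eq:girs}, for any $\delta>0$,
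\begin{equation}
\PP\bigl(|W/t-1+j_1|<\delta\bigr)\ge e^{-t(\gamma|\bm j|-\bm m_*\cdot\bm j)/2-o(t)} .
\label{eq:lower}
\end{equation}
Take $\bm j=(w'-1)(-1,\sqrt\sigma)$ with $w'>w$. The condition on $h$ reads $h^2-\sqrt\sigma(w'-1)h+w'=0$, which has a positive root because $w'\ge w_c$. The exponent in \refeq{eq:lower} is then $w'-1$, and we let $w'\searrow w$. \hfill$\square$

For $0<w<w_*$ there is also a bound without prefactor. By Chernoff's bound and Theorem~\ref{thm:exp}, the resistor $Z=Z_{\min}\sqrt{w_*/w}$ satisfies
\begin{equation}
\PP(W\le wt)\le e^{-tE(w)}
\end{equation}
for every $t$ and every network.

Tuning the resistor to the target matters. For the maximum power resistor $h_0$, take $\bm j=(1,h_0)$ in \refeq{eq:lower}. For any target $w>0$, its failure exponent is at most
\begin{equation}
\frac\gamma2\Bigl(\sqrt{1+h_0^2}-1\Bigr)=\frac{(1+h_0^2)\,\dot I_*}{2\bigl(1+\sqrt{1+h_0^2}\bigr)}<(\sqrt2-1)\dot I_* ,
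\end{equation}
whereas $E(w)\to\dot I_*$ as $w\to0$.

\section{Discussion}
\label{sec:disc}
The maximum power determines only the product of $kT_*$ and $\dot I_*$. The guaranteed work separates the two factors and gives each an operational meaning. The transfer entropy rate $\dot I_*$ is the supremum of the failure exponents compatible with positive power. The temperature $T_*$ sets the price of reliability: at exponent $E<\dot I_*$, the available power is $kT_*(\sqrt{\dot I_*}-\sqrt E)^2$. Incidentally, \refeq{eq:E} has the form of the high-rate error exponent of the infinite-bandwidth Gaussian channel \cite{gallager}, with $\dot I_*$ as capacity and $w/kT_*$ as rate.

To the accuracy of \refeq{eq:main}, the best demon needs neither memory nor a model of the network. A cautious demon uses a resistance above $Z_{\min}$, and a bold one uses a resistance below it. As in \refeq{eq:source}, we have counted the energy delivered to the demon and have not subtracted the cost of keeping it cold, which is analyzed in \cite{sandberg}.

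We have not determined whether the logarithmic term in \refeq{eq:main} is really present. Our proofs also use that the capacitor is linear and that the sensor reads the voltage across the bath resistor. They do not cover nonlinear capacitors or sensors placed elsewhere in the network.

\appendix

\section{The closed loop and its time reversal}
\label{app:rev}
We use standard stochastic calculus \cite{revuz}, in the filtration $\mathcal F_s$ generated by $x_0$, $\xi$, and $Y$. Under $\PP^{\bm0}$, the processes $\xi$ and $Y$ are independent Brownian motions of variance $2s$. The path $u=-\int g\,dY$ and the fields $f_s$ depend only on $Y$. For fixed $\xi$ and $Y$, the variable $x-\bm e(\xi+u)$ solves an ordinary differential equation with a locally Lipschitz, divergence-free field. This defines $x$ up to a possible explosion.

Stop the process when $H+Y^2$ reaches a given level, and define $\PP^{\bm m}$ up to that time by \refeq{eq:girs}. By \refeq{eq:growth} and $v^2\le2H$, the drift and the quadratic variation rate of $H+Y^2$ are at most a constant times $1+\sup_{s'\le s}(H_{s'}+Y_{s'}^2)$. The Burkholder-Davis-Gundy and Gronwall inequalities bound the mean of this supremum, given $x_0$, by a constant times $1+H_0$, uniformly in the level. There is thus no explosion under any $\PP^{\bm m}$, and \refeq{eq:girs} holds without stopping.

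\medskip
\noindent{\bf Proof of Proposition~\ref{prop:fluct}}
By \refeq{eq:girs}, the left side of \refeq{eq:fluct} is the integral of
\begin{equation}
F(x_t)\exp\bigl[\tfrac12\gamma(2t-J_{1,t})-\tfrac14\gamma^2A_t\bigr]
\label{eq:integrand}
\end{equation}
against the measure $\mathbb M=dx_0\,\PP^{\bm0}(d\xi,dY)$. For fixed $\xi$ and $Y$, Liouville's theorem shows that $x_0\mapsto x_t$ preserves volume. It is a bijection onto the set of final points from which the equation can be solved backward over $[0,t]$. Hence $\mathbb M$ equals $dx_t\,\PP^{\bm0}(d\xi,dY)$, restricted to the event that the backward solution exists.

Fix $x_t$ and $Y$. The path $\bar v_s=v_{t-s}$ is continuous up to its explosion time, and is adapted to the Brownian motion $\bar\xi_s=\xi_t-\xi_{t-s}$. The It\^o sums for $\int\bar v\,d\bar\xi$ are the right-endpoint sums for $\int v\,d\xi$. In the forward description these converge to $\int v\,d\xi+[v,\xi]_t=2t-J_{1,t}$. Both limits hold in measure on sets of finite $\mathbb M$-measure, so they agree almost everywhere.

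The exponential in \refeq{eq:integrand} therefore equals
\begin{equation}
\exp\Bigl[\tfrac12\gamma\int_0^t\bar v\,d\bar\xi-\tfrac14\gamma^2\int_0^t\bar v^2ds\Bigr].
\end{equation}
This is a positive local martingale in backward time, started at one. By Fatou's lemma, its mean over the event of no explosion is at most one. Integration over $Y$ and $x_t$ gives the result. \hfill$\square$

\section{Comparison with the hitting point}
\label{app:comp}
We prove Proposition~\ref{prop:comp}. By It\^o's formula, $e^{\bm p\cdot\bm J_s}$ is a positive $\PP^{\bm m}$-supermartingale whenever
\begin{equation}
|\bm m+2\bm p|\le|\bm m| .
\label{eq:super}
\end{equation}
We use this four times, with optional stopping between $S$ and $t$. A semicolon restricts an average to an event.

\medskip
\noindent{\bf Proof of \refeq{eq:compA}}
Let $\mathcal B$ be the event in question, and choose $a$ with $\max(\alpha,0)<a<1$. On $\mathcal B$ we have $X_t-\Delta H>L$.

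Consider first $S\le t$. The process $e^{aX_s}$ is a $\PP$-supermartingale, since here $\bm m_*+2\bm p=(1-2a,\sqrt\sigma)$. Using $H_t\ge0$ and \refeq{eq:stopped},
\begin{equation}
\begin{aligned}
\PP(\mathcal B,S\le t)&\le e^{-aL}\langle e^{aX_t+aH_0};S\le t,\Xi\le0\rangle\\
&\le e^{-aL}\langle e^{a\Xi+aH_0};\Xi\le0\rangle\\
&=e^{-aL-tE_h}\langle e^{(a-\alpha)\Xi+aH_0};\Xi\le0\rangle_h\\
&\le e^{-aL-tE_h}\,\Omega(1-a)/\Omega(1).
\end{aligned}
\end{equation}

Next consider $S>t$. The process $e^{-aX_s+\beta_hG_s}$ is a $\PP_h$-supermartingale, since $\bm m_h+2\bm p=(2a-\gamma,0)$. At time $S$ it equals $e^{-a\Xi}$, which is at least $e^{-\alpha\Xi}$ on $\mathcal B$. Hence, by \refeq{eq:stopped},
\begin{equation}
\begin{aligned}
\PP(\mathcal B,S>t)&\le e^{-aL-tE_h}\langle e^{a(X_t-\Xi-\Delta H)};S>t\rangle_h\\
&\le e^{-aL-tE_h}\langle e^{\beta_hG_t-a\Delta H}\rangle_h\\
&\le e^{-aL-tE_h}\,\Omega(a)/\Omega(1).
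\end{aligned}
\end{equation}
The last step uses $e^{-(1-a)H_0}\le1$ and Proposition~\ref{prop:fluct} with $F=e^{-aH}$.

\medskip
\noindent{\bf Proof of \refeq{eq:compB}}
Choose $a$ and $\nu$ such that
\begin{equation}
\max(-\alpha,0)<a<\sqrt\sigma/h,\quad\nu^2+h^2(\nu+a)^2<\gamma\nu .
\label{eq:choice}
\end{equation}
For $h\le h_0$, take $\nu=\gamma/2$ and $a=\frac12-\alpha$, so that $h(\nu+a)=\sqrt\sigma/2$. For $h>h_0$, take $\nu=\beta_h/2$ and $a$ small. Equation~\eqref{eq:choice} implies $0<\nu<\beta_h$.

Let $\mathcal B'$ be the event in question, and put $D_s=X_s-G_s=hJ_{2,s}-2h^2t$. Then $D_S=\Xi$, and $D_t=W-h^2t<-L$ on $\mathcal B'$. Since $ah<\sqrt\sigma$, the process $e^{-aD_s}$ is a $\PP$-supermartingale. Thus
\begin{equation}
\begin{aligned}
\PP(\mathcal B',S\le t)&\le e^{-aL}\langle e^{-a\Xi};\Xi>0\rangle\\
&=e^{-aL-tE_h}\langle e^{-(a+\alpha)\Xi};\Xi>0\rangle_h\\
&\le e^{-aL-tE_h}.
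\end{aligned}
\end{equation}
The process $e^{aD_s+(\beta_h-\nu)G_s}$ is a $\PP_h$-supermartingale. Indeed, $\bm m_h+2\bm p=(2\nu-\gamma,\,2h(\nu+a))$ has norm below $\gamma$ by \refeq{eq:choice}. Since $e^{-\alpha\Xi}\le e^{a\Xi}$ on $\mathcal B'$,
\begin{equation}
\begin{aligned}
\PP(\mathcal B',S>t)&\le e^{-aL-tE_h}\langle e^{a(\Xi-D_t)};S>t\rangle_h\\
&\le e^{-aL-tE_h}\langle e^{(\beta_h-\nu)\Delta H}\rangle_h .
\end{aligned}
\end{equation}
The last average equals
\begin{equation}
\frac{\Omega(\beta_h)}{\Omega(1)}\bigl\langle e^{(\nu-1)H_0}e^{(\beta_h-\nu)H_t}\bigr\rangle_h^\text{st}\le\frac{\Omega(\min(\nu,1))}{\Omega(1)} .
\end{equation}
Here we drop the first factor if $\nu\le1$, and use H\"older's inequality otherwise.

All conditions on $a$ and $\nu$ are strict, so each choice works in a neighborhood of $h$. A finite cover of the compact set gives uniform constants. \hfill$\square$

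\section{The law of the hitting point}
\label{app:hit}
We prove Proposition~\ref{prop:hit}. Under $\PP$, the two components of $\bm J_s-\bm m_*A_s$ are orthogonal continuous local martingales with common bracket $2A_s$, and $A_\infty=\infty$. By the time-change theorem for conformal martingales \cite[Ch.~V]{revuz}, $\bm J$ is a planar Brownian motion with drift $\bm m_*$ and variance $2$ per coordinate, run on the clock $A$. The point $\bm J_S$ is where this motion first meets the line $G=0$, so its law does not involve the demon or the network.

Put $\psi=\arctan h$ and $\psi_0=\arctan h_0<\pi/4$. The line lies at distance $\ell=t\sqrt{1+h^2}$ from the origin, and its normal has polar angle $\psi$. The drift has length $\gamma$ and angle $2\psi_0$. Let $\vartheta\in(\psi-\pi/2,\psi+\pi/2)$ be the angle of $\bm J_S$, and let
\begin{equation}
\rho=\frac{\gamma|\bm J_S|}{2}=\frac{\gamma\ell}{2\cos(\vartheta-\psi)} .
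\end{equation}
The point $X=G=0$ is $(1-h^2,2h)t$, and $\Xi\le0$ means $\vartheta\le2\psi$.

The half-plane Poisson kernel of $\nabla^2-\gamma^2/4$ is $\gamma\ell K_1(\rho)/(2\pi|\bm J_S|)$ per unit length, where $K_1$ is the modified Bessel function. Multiplying by the Girsanov factor $e^{\bm m_*\cdot\bm J_S/2}$ gives the hitting law, which is the normal inverse Gaussian law \cite{barndorff}. The length element is $|\bm J_S|^2d\vartheta/\ell$, so $\vartheta$ has the density
\begin{equation}
\frac{\rho K_1(\rho)}{\pi}e^{\rho\cos(\vartheta-2\psi_0)}=\sqrt\rho\;\Phi'(y)\,[1+O(1/t)],
\end{equation}
where $y=2\sqrt\rho\,\sin(\vartheta/2-\psi_0)$. We have used $K_1(\rho)=\sqrt{\pi/2\rho}\,e^{-\rho}[1+O(1/\rho)]$ and $\rho\ge t/2$. Differentiation gives
\begin{equation}
\frac{dy}{d\vartheta}=\frac{\sqrt\rho}{\chi},\qquad\chi=\frac{\cos(\vartheta-\psi)}{\cos(\vartheta/2-\psi+\psi_0)} .
\end{equation}
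The angle in the denominator is the mean of $\vartheta-\psi$ and $2\psi_0-\psi$, both of which lie in $(-\pi/2,\pi/2)$. Concavity of the cosine gives $0<\chi\le2$. Therefore $y$ increases with $\vartheta$, ranges over $\mathbb R$, and has density $\Phi'(y)\chi\,[1+O(1/t)]$. At $\vartheta=2\psi$ it equals $z_h$, so that $\PP(\Xi\le0)=\PP(y\le z_h)$.

The factor $\chi$ is a smooth function of $h$ and $y/\sqrt t$, and equals one at $y=0$. For some $K$, we thus have $\chi\le1+K|y|/\sqrt t$ everywhere, and $\chi\ge e^{-K|y|/\sqrt t}$ for $|y|\le|z_h|+\sqrt t$.

Suppose $z_h\le0$. A standard normal variable conditioned to lie below $z_h$ has mean modulus at most $1+|z_h|$, and it lies below $z_h-\sqrt t$ with probability at most $e^{-t/2}$. Averaging the two bounds on $\chi$, with Jensen's inequality for the lower one, gives
\begin{equation}
\ln\PP(y\le z_h)=\ln\Phi(z_h)+O\bigl((1+|z_h|)/\sqrt t\bigr).
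\end{equation}
On $z\le1$, the derivative $(\ln\Phi)'(z)$ is at least a positive constant times $1+|z|$. The error therefore amounts to a shift of $z_h$ by $O(t^{-1/2})$. For $z_h>0$, apply the same argument to $\PP(y>z_h)$. \hfill$\square$

\section{Exponential averages for the bare capacitor}
\label{app:bare}
We prove Theorem~\ref{thm:bare}. In one dimension a divergence-free field is a current $i_s$. Put $du=i\,ds-g\,dY$, so that $W=-\int v\,du-\frac12[u]_t$. Let $p=\sqrt\sigma/2$ and $\eta=pY-\alpha u$. Under the model $\bm m=(1,0)$, with averages $\langle\cdot\rangle'$, the record $Y$ is a Brownian motion independent of $(v_0,B)$. By \refeq{eq:girs},
\begin{equation}
\langle e^{\alpha W}\rangle=\bigl\langle e^{-\alpha[u]_t/2}\,e^{\int v\,d\eta-p^2A_t}\bigr\rangle' .
\end{equation}
Define $\hat v$ by $\hat v_0=0$ and
\begin{equation}
d\hat v=-(1+2p^2\theta)\hat v\,ds+du+\theta\,d\eta .
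\label{eq:vhat}
\end{equation}
For fixed paths $u$ and $\eta$, averaging over $(v_0,B)$ gives
\begin{multline}
\ln\bigl\langle e^{\int(v-u)\,d\eta-p^2A_t}\bigr\rangle'\\
=\int(\hat v-u)\circ d\eta-p^2\int(\hat v^2+\theta)\,ds .
\label{eq:kalman}
\end{multline}
For smooth paths, this follows by solving the Feynman-Kac equation with a Gaussian of mean $\hat v$ and variance $\theta$. To extend it, note that $v-u-\sqrt2B$ and $\hat v-u-\theta\eta$ are $C^1$. After integration by parts, both sides are continuous in $(u,\eta)$ for the supremum norm. Hence \refeq{eq:kalman} holds for the actual paths, conditionally on $Y$.

It follows that $\langle e^{\alpha W}\rangle=\langle e^\Gamma\rangle'$, where
\begin{equation}
\Gamma=\int\hat v\circ(p\,dY-\alpha\,du)-\frac p2[u,Y]_t-p^2\!\int(\hat v^2+\theta)\,ds .
\end{equation}
Let $\kappa=1/(1-\alpha\theta)>0$. Equation~\eqref{eq:vhat} gives
\begin{equation}
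\begin{gathered}
du=\kappa\,[d\hat v+(1+2p^2\theta)\hat v\,ds-p\theta\,dY],\\
\kappa\,d[\hat v,Y]=d[u,Y]+2p\theta\kappa\,ds,
\end{gathered}
\end{equation}
and \refeq{eq:ricc} gives
\begin{equation}
\tfrac12\alpha\dot\kappa-\alpha\kappa(1+2p^2\theta)+p^2(\kappa^2-1)=-\alpha(1-\alpha)\kappa^2 .
\end{equation}
We substitute these, integrate $\kappa\hat v\circ d\hat v$ by parts, and pass to It\^o integrals. The result is
\begin{multline}
\Gamma=\alpha\int\kappa\theta\,dI_c-\alpha\Lambda\\
+\Bigl\{p\int\kappa\hat v\,dY-p^2\int\kappa^2\hat v^2ds\Bigr\},
\end{multline}
with
\begin{equation}
\Lambda=\tfrac12\kappa_t\hat v_t^2+(1-\alpha)\int_0^t\kappa^2\hat v^2ds\ge0 .
\end{equation}
By \refeq{eq:growth}, $g$ is bounded and $i$ grows at most linearly in $\sup|Y|$. The argument of Appendix~\ref{app:rev}, applied to $\hat v^2+Y^2$, then shows that the exponential of the braces is a probability density. Denoting its average by $\langle\cdot\rangle''$, we obtain
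\begin{equation}
W^{(\alpha)}=\int_0^t\kappa\theta\,dI_c+\frac1\alpha\ln\langle e^{-\alpha\Lambda}\rangle''\le\int_0^t\kappa\theta\,dI_c .
\end{equation}
Equality holds for $du=-p\kappa\theta\,dY$, which makes $\hat v\equiv0$. This is the resistance in \refeq{eq:Zs}. \hfill$\square$

\end{document}
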